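# COVERING LAWS FOR PREDICTIVE VARIANCE IN STRUCTURED VARIATIONAL INFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a likelihood informs only $m$ directions, mean-field variational inference inflates their total relative variance from $m$ to the number of active coordinates. We determine how much of this error is removed by letting parameter blocks depend on one another along a directed acyclic graph. We work in fixed dimension, with a Gaussian prior, a smooth convex loss whose weight $n$ grows, and blocks that each have full rank on the informed directions. For Gaussian approximations, the relative variance converges to the value of an integer covering program on the graph. For arbitrary conditional densities, the linear relaxation of that program takes its place. It gives the optimal KL divergence up to a bounded term and, for quadratic losses, the relative variance averaged over $\log n$. With at most $k$ parents per block, no choice of conditionals improves the mean-field constant by more than a factor $k+1$. The two laws differ on a five-node chain with one extra edge, where they give $3$ and $5/2$ for $m=1$. On $b$ blocks their ratio can be of order $\log b$, which is the largest possible order.

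## 1 INTRODUCTION

Anonymous (2027), motivated by Bayesian low-rank adaptation, prove a trace law for diagonal Gaussian variational inference. If the likelihood depends on $m$ linear combinations involving $s$ coordinates, the variance ratios along the informed directions sum to $s$ in the limit. A faithful approximation would give $m$. Their repairs, a prior-complement covariance and a curvature eigenbasis, both use the informed subspace explicitly.

Structured variational inference offers a different repair. It keeps the coordinates and lets each block of parameters, such as the adapter in one layer, depend on a few others. The conditionals may be linear, as with sparse inverse Cholesky factors, or nonlinear, as with autoregressive flows. This raises the question we study: *given the dependence graph, how far can the trace law be improved?*

The answer is a covering number. Each conditional can enforce constraints on its own block and its parents, and every block must take part in enough constraints. A Gaussian conditional enforces a whole number of them. A nonlinear conditional can enforce a fraction of one, by acting on some of the digits of its arguments.

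Our contributions are the following, all under the fixed-dimensional model of Section 2.

1. In Section 3, we identify the trace law for every directed acyclic graph on full-rank blocks. The Gaussian constant is an integer covering number (Theorem 3.2). For arbitrary conditionals it is the fractional covering number, with the trace statement holding in a logarithmic average (Theorem 3.3).
2. In Section 4, we give the best constant for a budget of $k$ parents and the worst-case order of the gap between the two laws. We also show that on connected graphs a bounded excess in KL buys freedom from null-space collapse, which is impossible for Gaussians.
3. In Section 5, we drop the rank condition. We prove a lower bound for every informed subspace and every choice of conditionals (Theorem 5.1). It is attained for banded graphs and subspaces in general position, under a divisibility condition (Corollary 5.2).

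The proofs are collected in Appendix A.

### 1.1 Related literature

The closest result is the trace law of Anonymous (2027), which concerns the graph without edges. Margossian & Saul (2023) and Odgers et al. (2026) analyze the same family for Gaussian targets. Structured families go back to Saul & Jordan (1996), and sparse Cholesky factors of the precision are used by Tan & Nott (2018) and Cao et al. (2023). For the forward KL divergence the optimal factor has a closed form (Schäfer et al., 2021), whereas we study the reverse divergence. Sheng et al. (2025) treat arbitrary conditionals on a star and show that a Gaussian target then has a Gaussian optimum. Our results determine the leading error on every acyclic graph in the informed-subspace limit.

Several of our tools come from elsewhere. That nonlinear rules can beat linear ones in a Gaussian problem with restricted information is the lesson of Witsenhausen (1968), and Mitter & Sahai (1999) obtain unbounded gains there by quantization. Linear codes for recovering a sum are due to Körner & Marton (1979). Digit-structured inputs achieve fractional degrees of freedom in Wu et al. (2015), and codes in general position realize fractional covers in index coding (Blasiak et al., 2013). Our entropy bound is a cut-set argument related to Shearer's inequality (see Madiman & Tetali, 2010). The Gaussian lower bound uses the maximal-volume principle (Goreinov & Tyrtyshnikov, 2001). What we add is the exact identification of the variational errors with the two covering programs.

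### 1.2 Notations

We use $[b]=\{1,\dots,b\}$ and write $\|\cdot\|$ for the Euclidean norm, with $\|x\|_A^2=x^\top Ax$. Logarithms are natural unless a base is shown. Constants $c,C>0$ and the implied constants in $O(\cdot)$ may depend on the fixed model and graph, and on the sequence of optimization errors, but never on $n$.

## 2 Model, families, and observables

The target is

$$\pi_n(z)\propto\exp\{-\|z\|^2/2-n\ell(t)\},\qquad t=U^\top z,\qquad U\in\mathbb R^{p\times m},\quad U^\top U=I_m. \tag{1}$$

Thus $\pi_0=N(0,I_p)$ is the prior. We use the conditions of Anonymous (2027, Assumption 3.1), normalizing the minimum of $\ell$ to zero.

**Assumption 2.1.** *The quantities $p,m,U,\ell$ are fixed. The loss $\ell$ is convex and $C^4$, and its derivatives of orders two to four are bounded. It has a unique minimizer $t_0$, with $\ell(t_0)=0$ and $J=\nabla^2\ell(t_0)\succ0$. Moreover $\ell(t_0+e)\ge c\min\{\|e\|^2,\|e\|\}$ for all $e$.*

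This covers the logistic designs of that paper. It also covers the *quadratic loss* $\ell(t)=\frac12\|t-t_0\|_J^2$, for which $\pi_n$ is Gaussian.

Split $z$ into blocks $z_j\in\mathbb R^{p_j}$, $j\in[b]$. Let $U_j$ be the corresponding rows of $U$, so that $t=\sum_jU_j^\top z_j$. Let $G$ be a directed acyclic graph on $[b]$, numbered so that parents precede children. Put

$$S_j=\{j\}\cup\mathrm{pa}(j),\qquad \Gamma(T)=\{j:S_j\cap T\neq\emptyset\}.$$

In particular, $\Gamma(i)=\Gamma(\{i\})$ consists of $i$ and its children.

We compare two families. The family $\mathcal A$ contains all densities of the form $\prod_jq_j(z_j\mid z_{\mathrm{pa}(j)})$, with no restriction on the conditionals. The family $\mathcal G$ contains the nondegenerate Gaussians in $\mathcal A$. These have an arbitrary mean and precision $LL^\top$, where $L$ is invertible and each of the $p_j$ columns belonging to node $j$ vanishes outside the blocks in $S_j$.

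For a sequence $q_n$ in a family $\mathcal Q$, define

$$\varepsilon_n=\mathrm{KL}(q_n\|\pi_n)-\inf_{q\in\mathcal Q}\mathrm{KL}(q\|\pi_n),$$

$$R_n=\mathrm{Cov}_{\pi_n}(t)^{-1/2}\,\mathrm{Cov}_{q_n}(t)\,\mathrm{Cov}_{\pi_n}(t)^{-1/2},\qquad \tau_n=2n\,\mathbb E_{q_n}\ell(t).$$

Working with the optimization error $\varepsilon_n$ avoids assuming that minimizers exist or are unique. The eigenvalues of $R_n$ are the informed variance ratios. The scaled excess loss $\tau_n$ is the analogue of $\operatorname{tr}R_n$ measured by the loss itself.

## 3 Covering laws in the informed subspace

**Assumption 3.1.** *Every block satisfies $\operatorname{rank}U_j=m$.*

This holds generically when all blocks have at least $m$ coordinates. For $m=1$ and scalar blocks, it says that every coordinate is active.

Define the $m$-fold covering number and the fractional covering number by

$$\gamma_m=\min\Big\{\sum_ja_j:\ a\in\mathbb Z_{\ge0}^b,\ \sum_{j\in\Gamma(i)}a_j\ge m\ \text{ for all } i\Big\},$$

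$$\gamma^*=\min\Big\{\sum_jw_j:\ w\in\mathbb R_{\ge0}^b,\ \sum_{j\in\Gamma(i)}w_j\ge1\ \text{ for all } i\Big\}.$$

Thus $\gamma_1$ is the least number of sets $S_j$ that cover $[b]$, and $m\le m\gamma^*\le\gamma_m\le mb$.

**Theorem 3.2 (Gaussian covering law).** *Under Assumptions 2.1 and 3.1,*

$$\inf_{q\in\mathcal G}\mathrm{KL}(q\|\pi_n)=\frac{\gamma_m-m}{2}\log n+O(1). \tag{2}$$

*If $q_n\in\mathcal G$ and $\varepsilon_n\to0$, then*

$$\operatorname{tr}R_n\longrightarrow\gamma_m. \tag{3}$$

*If $q_n\in\mathcal G$ and $\varepsilon_n$ is bounded, then exactly $\gamma_m$ eigenvalues of $\mathrm{Cov}_{q_n}(z)$ are of order $1/n$, and the others are of order one. In particular, $q_n$ has variance $O(1/n)$ on the unit vectors of a subspace of $U^\perp$ of dimension $\gamma_m-m$, although the exact variance there is one.*

**Theorem 3.3 (Covering law for arbitrary conditionals).** *Under Assumptions 2.1 and 3.1,*

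$$\inf_{q\in\mathcal A}\mathrm{KL}(q\|\pi_n)=\frac{m\gamma^*-m}{2}\log n+O(1). \tag{4}$$

*If $q_n\in\mathcal A$ and $\sum_n\varepsilon_n<\infty$, then, uniformly over integers $2\le n_1\le n_2$,*

$$\sum_{n=n_1}^{n_2}\frac{\tau_n}{n}=m\gamma^*\log\frac{n_2}{n_1}+O(1). \tag{5}$$

*For a quadratic loss, (5) also holds with $\operatorname{tr}R_n$ in place of $\tau_n$.*

The proofs are assembled in Appendix A.6. Equation (5) says that the logarithmic average over any window of sample sizes is $m\gamma^*$, up to an error of order $1/\log(n_2/n_1)$. If the sequence converges, this is its limit. We do not prove that it converges.

| Graph | Gaussian constant $\gamma_m$ | Unrestricted constant $m\gamma^*$ |
|---|---|---|
| No edges | $mb$ | $mb$ |
| Chain | $m\lceil b/2\rceil$ | $m\lceil b/2\rceil$ |
| Complete | $m$ | $m$ |
| Example 3.4 | $\lceil 5m/2\rceil$ | $5m/2$ |
| Corollary 4.2, $m=1$ | $\log_2(b+1)$ | less than $3$ |

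Table 1: Values of the two covering laws under Assumption 3.1.

**Example 3.4 (One skip connection).** Take the chain $1\to2\to3\to4\to5$ and add the edge $1\to4$. The covering constraints include

$$w_1+w_2+w_4\ge1,\qquad w_2+w_3\ge1,\qquad w_3+w_4\ge1,\qquad w_5\ge1.$$

Adding half of each of the first three to the last gives $\gamma^*\ge5/2$. The cover $(0,\frac12,\frac12,\frac12,1)$ attains this value. Combining its double with the integer cover $(0,1,0,1,1)$ gives $\gamma_m=\lceil5m/2\rceil$. For $m=1$, the extra edge therefore leaves the Gaussian constant at $3$ and lowers the unrestricted constant to $5/2$.

The improving distribution is explicit. Let $t=(z_1+\dots+z_5)/\sqrt5$ and $\ell(t)=t^2/2$. Draw independent uniform digits $\alpha_1,\dots,\alpha_5\in\{0,\dots,M-1\}$ and set

$$\begin{aligned}X_1&=\alpha_1+M\alpha_2, & X_2&=-\alpha_1+(M+1)\alpha_3, & X_3&=-(M+1)\alpha_3+M\alpha_4,\\ X_4&=-M(\alpha_2+\alpha_4)+\alpha_5, & X_5&=-\alpha_5.\end{aligned}$$

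These integers sum to zero, and each node can decode from its parents every earlier digit that it uses. Put $z_j=(X_j+V_j)/M^2$, with independent uniform $V_j\in[0,1)$ and $M=\lceil n^{1/4}\rceil$. Then $z$ is bounded, $t=O(n^{-1/2})$, and the density equals $M^5$ on its support. Its divergence from $\pi_n$ is $\frac34\log n+O(1)$. By (2), the best Gaussian on this graph has divergence $\log n+O(1)$.

## 4 What structure and flexibility can repair

The first consequence limits every family with few parents, however expressive its conditionals.

**Corollary 4.1 (A budget of parents).** *If each node has at most $k$ parents, both constants in Section 3 are at least $mb/(k+1)$. When $k+1$ divides $b$, this value is attained by block-diagonal Gaussians on groups of $k+1$ nodes.*

The second measures the cost of requiring the approximation to be Gaussian.

**Corollary 4.2 (The gap between the laws).** *If each node has at most $k$ parents, then*

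$$\gamma_m\le\{1+\log(k+1)\}\,m\gamma^*.$$

*For every $d\ge2$, there is a graph on $b=2^{d+1}-1$ nodes with $\gamma_1=d+1$ and $\gamma^*<3$. Hence the worst-case ratio of the two constants is of order $\log b$.*

On these graphs, for a Gaussian target with one informed direction, Gaussian inference inflates the variance by $\log_2(b+1)$. Unrestricted inference on the same graph inflates it by less than $3$ in logarithmic average.

Theorem 3.2 ties Gaussian inflation to collapse in the uninformed complement. For arbitrary conditionals this tie can be broken.

**Proposition 4.3 (Near-optimality without collapse).** *Suppose Assumptions 2.1 and 3.1 hold and $G$ is connected as an undirected graph. There are $q_n\in\mathcal A$ with $\varepsilon_n=O(1)$ and $\operatorname{tr}R_n=O(1)$ such that $\mathrm{Var}_{q_n}(v^\top z)\ge c$ for every unit $v\in U^\perp$.*

The proposition concerns approximations within a bounded distance of the optimal value and makes no claim about exact minimizers. All three results are proved in Appendix A.7.

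## 5 Arbitrary informed subspaces

We now drop Assumption 3.1. For $T\subseteq[b]$, let $U_T$ stack the blocks $U_j$ with $j\in T$, and define

$$\rho(G,U)=\min\Big\{\sum_jw_j:\ w\ge0,\ \sum_{j\in\Gamma(T)}w_j\ge\operatorname{rank}U_T\ \text{ for all } T\Big\}. \tag{6}$$

Under Assumption 3.1 this is $m\gamma^*$. For scalar blocks and no edges, it is the support size $s$ in the trace law of Anonymous (2027).

**Theorem 5.1 (Lower bound for all conditionals).** *Under Assumption 2.1, for every $G$ and $U$,*

$$\inf_{q\in\mathcal A}\mathrm{KL}(q\|\pi_n)\ge\frac{\rho(G,U)-m}{2}\log n-C.$$

*If $q_n\in\mathcal A$ and $\sum_n\varepsilon_n<\infty$, then $\sum_{n=2}^{n_2}\tau_n/n\ge\rho(G,U)\log n_2-C$.*

**Corollary 5.2 (Banded dependence).** *Suppose Assumption 2.1 holds and the blocks are scalar. Let the parents of each coordinate be the $k$ preceding coordinates, or all preceding ones if there are fewer. Suppose every $m$ rows of $U$ are linearly independent and $m+k$ divides $p$. Then (2)–(5), including the statement for quadratic losses, hold with both $\gamma_m$ and $m\gamma^*$ replaced by*

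$$\frac{mp}{m+k}.$$

Halving the mean-field trace $p$ thus takes bandwidth $m$, and nonlinear conditionals do not change the leading constant. The proofs are in Appendices A.2, A.6 and A.8.

## 6 Concluding Remarks

For full-rank blocks, the support factor of mean-field inference is the simplest case of a covering number. The graph sets a floor that no conditional density can pass, and Gaussians reach that floor exactly when the covering program has no integrality gap.

Three questions remain open. We do not know whether (5) can be strengthened to pointwise convergence. For nonquadratic losses and arbitrary conditionals, we control the excess loss but have not shown that it agrees asymptotically with the variance trace. We also do not determine the constants for every $U$ with rank-deficient blocks. Finally, the results are asymptotic in fixed dimension, and the fractional construction uses discontinuous densities. We make no claim that a trained flow finds it, or that transformer posteriors satisfy Assumption 2.1.

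## A Proofs of the theoretical results

Assumption 2.1 is in force throughout. In free-energy estimates, $n$ may be any real number at least one.

### A.1 The free energy

Taylor's theorem gives

$$\ell(t_0+e)\le C\|e\|^2,\qquad \big|\ell(t_0+e)-\tfrac12\|e\|_J^2\big|\le C\|e\|^3. \tag{7}$$

Define

$$F_n(q)=\mathrm{KL}(q\|\pi_0)+n\,\mathbb E_q\ell(t).$$

Then $\mathrm{KL}(q\|\pi_n)=F_n(q)+\log Z_n$, where $Z_n=\mathbb E_{\pi_0}e^{-n\ell(t)}$. The growth condition and (7) give $\log Z_n=-\frac m2\log n+O(1)$.

We say that a family $\mathcal Q$ has *exponent* $\rho$ if

$$\inf_{\mathcal Q}F_n=\tfrac\rho2\log n+O(1).$$

Equations (2) and (4) assert that $\mathcal G$ and $\mathcal A$ have exponents $\gamma_m$ and $m\gamma^*$.

Suppose $\mathcal Q$ has an exponent and $\varepsilon_n$ is bounded. Since $F_n(q_n)=F_{n/2}(q_n)+\tau_n/4$, comparison with $\inf_{\mathcal Q}F_{n/2}$ gives

$$\tau_n=O(1). \tag{8}$$

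For Gaussian $q$, put $\nu=\mathbb E_q\|t-t_0\|^2$. Minkowski's inequality gives $\mathbb E_q\|t-t_0\|^4\le3\nu^2$. By the Paley–Zygmund inequality, $\|t-t_0\|^2\ge\nu/2$ with probability at least $1/12$. Hence

$$\mathbb E_q\ell(t)\ge c\min\{\nu,\sqrt\nu\}. \tag{9}$$

For Gaussian sequences, (8) therefore implies $\nu=O(1/n)$.

### A.2 An entropy bound for every subset of blocks

**Lemma A.1.** *Every $q\in\mathcal A$ satisfies $F_n(q)\ge\frac12\rho(G,U)\log n-C$.*

*Proof.* We may assume that $F_n(q)$ is finite and $n\ge2$. Put

$$d_j=\mathbb E_q\,\mathrm{KL}\big(q_j(\cdot\mid z_{\mathrm{pa}(j)})\,\big\|\,N(0,I_{p_j})\big)\ge0.$$

The chain rule gives $\sum_jd_j=\mathrm{KL}(q\|\pi_0)$.

Fix a nonempty $T$ and expand the divergence of the marginal of $z_{T^c}$ from its prior by the chain rule, in increasing order of the nodes. If $j\notin\Gamma(T)$, the blocks conditioned on are predecessors of $j$ and include all its parents. That term is therefore $d_j$. The remaining terms are nonnegative. Subtracting this marginal divergence from $\sum_jd_j$ gives

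$$\kappa_T:=\mathbb E_q\,\mathrm{KL}\big(q(z_T\mid z_{T^c})\,\big\|\,N(0,I)\big)\le\sum_{j\in\Gamma(T)}d_j. \tag{10}$$

Let $r=\operatorname{rank}U_T$ and $\theta=n/b$. The Gibbs variational inequality, applied conditionally on $z_{T^c}$, yields

$$\kappa_T+\theta\,\mathbb E_q\ell(t)\ge-\log\sup_{y\in\mathbb R^m}\mathbb E\,e^{-\theta\ell(U_T^\top Z+y)},\qquad Z\sim N(0,I).$$

The vector $U_T^\top Z$ has a bounded density on its $r$-dimensional range. Project $U_T^\top Z+y-t_0$ onto this range and apply the growth condition. Uniformly in $y$, the expectation is at most

$$C\int_{\mathbb R^r}e^{-c\theta\min\{\|x\|^2,\|x\|\}}\,dx\le C'n^{-r/2}.$$

For $r=0$ it is at most one. Together with (10), this gives a constant $C_0\ge0$ such that, for all nonempty $T$,

$$\sum_{j\in\Gamma(T)}d_j+\frac nb\,\mathbb E_q\ell(t)+C_0\ge\frac{\operatorname{rank}U_T}{2}\log n.$$

Since $\Gamma(T)$ is nonempty, the weights

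$$w_j=\frac{2}{\log n}\Big(d_j+\frac nb\,\mathbb E_q\ell(t)+C_0\Big)$$

are feasible in (6). They sum to $2(F_n(q)+bC_0)/\log n$, which proves the lemma. □

### A.3 The Gaussian lower bound

**Lemma A.2.** *Under Assumption 3.1, let $q\in\mathcal G$ have precision eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. Then $\lambda_{\gamma_m}\ge c/\nu$, where $\nu=\mathbb E_q\|t-t_0\|^2$. Moreover, $F_n(q)\ge\frac12\gamma_m\log n-C$.*

*Proof.* Write the precision as $\Omega=LL^\top$, as in Section 2. Since $U^\top\Omega^{-1}U\preceq\nu I$, the Cauchy–Schwarz inequality gives

$$\|U^\top x\|^2\le\nu\,x^\top\Omega x\qquad\text{for all }x. \tag{11}$$

Let $r=\gamma_m-1$, which is less than $p$. Select $r$ columns of $L$ with the largest Gram determinant, taking the empty determinant to be one. The $r\times r$ principal minors of $L^\top L$ sum to the $r$th elementary symmetric function of the $\lambda_i$. The selected determinant is therefore at least $2^{-p}\lambda_1\cdots\lambda_r$. By interlacing, any $r+1$ columns have Gram determinant at most $\lambda_1\cdots\lambda_{r+1}$. Hence every column of $L$ lies within squared distance $2^p\lambda_{r+1}$ of the span of the selected columns.

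Let $a_j$ count the selected columns belonging to node $j$. Since $\sum_ja_j<\gamma_m$, some $i$ has $\sum_{j\in\Gamma(i)}a_j<m$. Thus fewer than $m$ selected columns are nonzero on block $i$. The column space of $U_i$ has dimension $m$. It therefore contains a unit vector whose extension $x$ by zeros is orthogonal to all selected columns.

Let $\sigma>0$ be the smallest singular value among the matrices $U_j$. By (11),

$$\sigma^2/\nu\le x^\top\Omega x=\|L^\top x\|^2\le p\,2^p\lambda_{r+1}.$$

This is the first claim.

For the second, put $g(\lambda)=\log\lambda+1/\lambda-1$, so that $g(\lambda)\ge\max\{0,\log\lambda-1\}$. Then

$$2\,\mathrm{KL}(q\|\pi_0)\ge\sum_{i=1}^pg(\lambda_i)\ge\gamma_m\log(1/\nu)-C. \tag{12}$$

If $\nu>1$, then (9) gives $F_n(q)\ge cn$. If $\nu\le1$, then (9) and (12) give

$$F_n(q)\ge\tfrac12\gamma_m\log n+\big\{cn\nu-\tfrac12\gamma_m\log(n\nu)\big\}-C.$$

The expression in braces is bounded below. □

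### A.4 Distributions built from covers

Assume Assumption 3.1. Both constructions use the same allocation of constraints.

Let $h\ge1$ be an integer, and let $a_j\in\{0,\dots,h\}$ satisfy $\sum_{j\in\Gamma(i)}a_j\ge h$ for all $i$. Create $K=\sum_ja_j$ *checks*, labelled $\beta\in[K]$, of which node $j$ *owns* $a_j$. For each node $i$, choose a set $C_i$ of exactly $h$ checks owned by nodes in $\Gamma(i)$, including all those that $i$ owns.

Node $i$ holds a *share* $\xi_{i\beta}$ of every $\beta\in C_i$. A share is *free* if its holder does not own the check. The owner of a check holds one share of it, and all other holders are parents of the owner.

Let $y_\beta=(1,\beta,\dots,\beta^{h-1})$. Any $h$ of these Vandermonde vectors form a basis of $\mathbb R^h$.

Finally, put $x_i=U_i^\top z_i-t_0/b$, so that $\sum_ix_i=t-t_0$. Let $\zeta_i$ be orthonormal coordinates of the projection of $z_i$ onto $\ker U_i^\top$. The map $z_i\mapsto(x_i,\zeta_i)$ is an affine bijection that does not depend on $n$. In both constructions the $\zeta_i$ are standard Gaussian and independent of everything else.

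**Lemma A.3.** $\inf_{\mathcal G}F_n\le\frac12\gamma_m\log n+C$.

*Proof.* Take $h=m$ and an optimal integer cover. Its entries are at most $m$, and $K=\gamma_m$. Use the shares as linear coordinates of $x_i$ by writing

$$x_i=\sum_{\beta\in C_i}\xi_{i\beta}\,y_\beta.$$

Let the free shares and further variables $\eta_1,\dots,\eta_K$ be independent standard Gaussians. The owner of $\beta$ sets its share to $n^{-1/2}\eta_\beta$ minus the sum of the free shares of $\beta$.

Each conditional is then a nondegenerate Gaussian whose mean is affine in the parent blocks, so $q\in\mathcal G$. Its second moments are bounded and its entropy is $-\frac K2\log n+O(1)$. Also $t-t_0=n^{-1/2}\sum_\beta\eta_\beta y_\beta$, so (7) gives $n\,\mathbb E_q\ell(t)=O(1)$. □

**Lemma A.4.** $\inf_{\mathcal A}F_n\le\frac12m\gamma^*\log n+C$.

*Proof.* The fractional program has a rational optimum $w_j=a_j/h$ with $a_j\le h$. Use these integers, so that $K=h\gamma^*$. Set

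$$M=\lceil n^{1/(2h)}\rceil,\qquad\delta=M^{-h},\qquad B=2bhK^{h-1}M,\qquad\theta_\beta=\sum_{l=0}^{h-1}\beta^lB^l.$$

Note that $2^{-h}n^{-1/2}\le\delta\le n^{-1/2}$.

Draw the free shares independently and uniformly from $\{0,\dots,M-1\}$. The owner of each check sets its share to minus the sum of the free shares of that check. Every share has absolute value less than $bM$. With independent uniform $V_i\in[0,1)$, define

$$X_i=\sum_{\beta\in C_i}\xi_{i\beta}\,\theta_\beta\in\mathbb Z,\qquad Y_i=\delta(X_i+V_i).$$

The shares of each check sum to zero, so $\sum_iX_i=0$. Also $|X_i|\le CM^h$. Consequently,

$$|Y_i|\le C,\qquad0\le\sum_iY_i<b\delta. \tag{13}$$

We claim that $Y_i$ determines all shares held by $i$. It determines $X_i=\lfloor Y_i/\delta\rfloor$. If two share vectors give the same $X_i$, their difference $\Delta$ satisfies

$$\sum_{l=0}^{h-1}\Big(\sum_{\beta\in C_i}\Delta_\beta\,\beta^l\Big)B^l=0.$$

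Each coefficient in parentheses is an integer of absolute value less than $B$. The lowest nonzero coefficient would be divisible by $B$, so all of them vanish. The Vandermonde property then gives $\Delta=0$.

Node $j$ can therefore generate $Y_j$ by reading the shares it needs from its parents' values and drawing its own free shares and $V_j$ afresh. Hence the law of $Y$ factorizes over $G$. Node $j$ has $h-a_j$ free shares, and distinct choices give disjoint intervals of length $\delta$. Its conditional density is thus $M^{-(h-a_j)}/\delta=M^{a_j}$ on its support. The joint density is $M^K=\delta^{-\gamma^*}$ on its support.

Take $m$ independent copies of $Y$, and let $x_i=(Y_i^{(1)},\dots,Y_i^{(m)})$. The resulting law of $z$ belongs to $\mathcal A$. Its entropy is $-m\gamma^*\log(1/\delta)+O(1)$. By (13), its second moments are bounded and $\|t-t_0\|\le b\sqrt m\,\delta$. Applying (7) completes the proof. □

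### A.5 From free energy to variance

Neither lemma in this subsection uses Assumption 3.1. Write $\Sigma_n=\mathrm{Cov}_{q_n}(z)$, $W_n=U^\top\Sigma_nU$ and $P_n=I+nUJU^\top$.

**Lemma A.5.** *Suppose $\mathcal G$ has exponent $\rho$ both for $\ell$ and for the quadratic loss $\frac12\|t-t_0\|_J^2$. If $q_n\in\mathcal G$ and $\varepsilon_n\to0$, then $\operatorname{tr}R_n\to\rho$.*

*Proof.* Let $\widetilde F_n$ be the free energy for the quadratic loss, and let $\widetilde q_n\in\mathcal G$ minimize it to within $1/n$. By (8) and (9), both $q_n$ and $\widetilde q_n$ have $\nu=O(1/n)$. By (7), the two free energies differ by $O(n^{-1/2})$ at each of these distributions. Therefore

$$\widetilde F_n(q_n)\le F_n(q_n)+o(1)\le F_n(\widetilde q_n)+o(1)\le\inf_{\mathcal G}\widetilde F_n+o(1).$$

The objective $\widetilde F_n$ separates into a mean term and a covariance term. The minimum of the mean term lies in $[0,\|t_0\|^2/2]$. Hence $\Sigma_n$ is within $o(1)$ of optimal in

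$$H(n)=\inf_{\Sigma\in\mathcal C}\{\operatorname{tr}(P_n\Sigma)-p-\log\det\Sigma\},$$

where $\mathcal C$ is the set of covariances of members of $\mathcal G$. Also $H(n)=\rho\log n+O(1)$.

The set $\mathcal C$ is a semialgebraic cone. Optimizing over the scale of $\Sigma$ gives

$$e^{H(n)}=\inf_{\Sigma\in\mathcal C}\frac{\{\operatorname{tr}(P_n\Sigma)/p\}^p}{\det\Sigma}.$$

By the Tarski–Seidenberg theorem, this is a semialgebraic function of $n$. A positive semialgebraic function of one variable is asymptotic at infinity to $cn^\alpha$, for some $c>0$ and rational $\alpha$ (see van den Dries & Miller, 1996). Necessarily $\alpha=\rho$. Thus $H(\lambda n)-H(n)\to\rho\log\lambda$ for each fixed $\lambda>0$.

Using $\Sigma_n$ as a competitor in $H(\lambda n)$ now gives

$$\rho\log\lambda\le(\lambda-1)\,n\operatorname{tr}(JW_n)+o(1).$$

Let $n\to\infty$, and then let $\lambda\to1$ from each side. We obtain $n\operatorname{tr}(JW_n)\to\rho$. Finally, $nW_n$ is bounded, and $n\,\mathrm{Cov}_{\pi_n}(t)\to J^{-1}$ by the Laplace expansion (Anonymous, 2027, Theorem 3.2). Hence $\operatorname{tr}R_n\to\rho$. □

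**Lemma A.6.** *Let $q_n\in\mathcal A$ with $\sum_n\varepsilon_n<\infty$, and put $f(n)=\inf_{\mathcal A}F_n$. For integers $2\le n_1\le n_2$,*

$$f(n_2+1)-f(n_1)-C\le\sum_{n=n_1}^{n_2}\frac{\tau_n}{2n}\le f(n_2)-f(n_1-1)+C. \tag{14}$$

*If $\mathcal A$ has an exponent and $\ell$ is quadratic, then $\operatorname{tr}R_n=\tau_n+O(\varepsilon_n+1/n)$.*

*Proof.* We have $F_{n\pm1}(q_n)=f(n)+\varepsilon_n\pm\tau_n/(2n)$. It follows that

$$f(n+1)-f(n)-\varepsilon_n\le\frac{\tau_n}{2n}\le f(n)-f(n-1)+\varepsilon_n.$$

Summation gives (14).

For a quadratic loss, $\pi_n=N(\mu_n,P_n^{-1})$ with $U^\top\mu_n=t_0+O(1/n)$. The family $\mathcal A$ is closed under translation. Translating $q_n$ to have mean $\mu_n$ lowers its divergence by $\frac12\|\mathbb E_{q_n}z-\mu_n\|_{P_n}^2$, so this quantity is at most $\varepsilon_n$. Therefore

$$\tau_n=n\operatorname{tr}(JW_n)+n\|\mathbb E_{q_n}t-t_0\|_J^2=n\operatorname{tr}(JW_n)+O(\varepsilon_n+1/n).$$

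On the other hand, $\operatorname{tr}R_n=n\operatorname{tr}(JW_n)+\operatorname{tr}W_n$. By (8), $\operatorname{tr}W_n=O(1/n)$. □

### A.6 Proofs of the main theorems

*Proof of Theorem 3.2.* Lemmas A.2 and A.3 show that $\mathcal G$ has exponent $\gamma_m$ for every loss satisfying Assumption 2.1. This gives (2), and Lemma A.5 gives (3).

Now suppose only that $\varepsilon_n$ is bounded. Then $\nu=O(1/n)$, so Lemma A.2 gives $\lambda_i\ge cn$ for $i\le\gamma_m$. Each of these eigenvalues contributes at least $\log n-C$ to $\sum_ig(\lambda_i)$. By (12) and the free-energy bound, that sum is at most $\gamma_m\log n+C$. Since $g\ge0$, we obtain $g(\lambda_i)\le\log n+C$ for $i\le\gamma_m$ and $g(\lambda_i)\le C$ for $i>\gamma_m$. The first $\gamma_m$ precision eigenvalues are thus of order $n$, and the rest are of order one. The span of the first $\gamma_m$ eigenvectors meets $U^\perp$ in dimension at least $\gamma_m-m$. The exact posterior is standard Gaussian on $U^\perp$ by (1). □

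*Proof of Theorem 3.3.* Under Assumption 3.1, the singleton constraints in (6) imply all the others, so $\rho(G,U)=m\gamma^*$. Lemmas A.1 and A.4 give (4), and (14) gives (5). For a quadratic loss, the replacement error in Lemma A.6 contributes at most $C\sum_n(\varepsilon_n+1/n)/n<\infty$. □

*Proof of Theorem 5.1.* The first claim is Lemma A.1. The second follows from that lemma and the left inequality in (14) with $n_1=2$. □

### A.7 Budgets, gaps, and collapse

*Proof of Corollary 4.1.* Summing the fractional constraints gives $b\le\sum_j|S_j|w_j\le(k+1)\sum_jw_j$. For equality, take disjoint complete acyclic graphs on $k+1$ nodes and put $a_j=m$ on the last node of each. □

*Proof of Corollary 4.2.* Lovász (1975) shows that, for sets of size at most $\Delta$, the covering number is at most $1+\log\Delta$ times its fractional value. Apply this with $\Delta=k+1$ and use $\gamma_m\le m\gamma_1$.

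For the example, we use the standard parity instance of set cover. Create a source node for each nonzero $x\in\mathbb F_2^d$. Create a middle node for each nonzero $y\in\mathbb F_2^d$, whose parents are the sources with $x\cdot y=1$. Add one sink whose parents are all the middle nodes.

Each source has $2^{d-1}$ children. Weight one on the sink and weight $2^{1-d}$ on each middle node is therefore a fractional cover of total weight less than $3$.

An integer cover must use the sink. A source covers only itself, so it may be replaced by one of its children. Fewer than $d$ middle nodes leave some nonzero $x$ orthogonal to all of them, while a basis of $\mathbb F_2^d$ covers every source. Hence $\gamma_1=d+1$. □

*Proof of Proposition 4.3.* We modify the scalar construction in Lemma A.4. By (13), choose $\Lambda$ independent of $n$ with $|Y_i|<\Lambda/2$. Number the edges $e=1,2,\dots$, draw independent fair bits $\omega_e$, and set

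$$Y_i'=Y_i+\Lambda\Big(\sum_{e\text{ leaving }i}2^e\omega_e-\sum_{e\text{ entering }i}2^e\omega_e\Big).$$

The integer nearest to $Y_i'/\Lambda$ is the signed sum in parentheses. It determines the bits on the edges at $i$, since two different assignments are distinguished at the smallest edge index where they differ. Thus $Y_i'$ also determines $Y_i$.

Each node draws the bits on its outgoing edges and reads the others from its parents, so $Y'$ factorizes over $G$. The variables remain bounded, their sum is unchanged, and the entropy increases by a constant. Using $m$ independent copies as before gives $\varepsilon_n=O(1)$ and $\operatorname{tr}R_n=O(1)$.

Write any $v\in\mathbb R^p$ blockwise as $v_j=U_j\alpha_j+v_j^\perp$, with $U_j^\top v_j^\perp=0$. The independent contributions of the bits and the $\zeta_j$ give

$$\mathrm{Var}_{q_n}(v^\top z)\ge c\sum_{i\to j}\|\alpha_i-\alpha_j\|^2+\sum_j\|v_j^\perp\|^2.$$

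The right side is a quadratic form in $v$ that does not depend on $n$. By connectedness, it vanishes only on the column space of $U$. It is therefore positive definite on $U^\perp$. □

### A.8 Banded dependence

*Proof of Corollary 5.2.* Divide the coordinates into consecutive windows of length $m+k$. If $T$ consists of the first $m$ coordinates of a window, then $\operatorname{rank}U_T=m$ and $\Gamma(T)$ is that window. Summing over windows gives $\rho(G,U)\ge mp/(m+k)$. Lemma A.1 supplies the lower bound for both families.

For the upper bound, fix a window $I$ and number its coordinates $1,\dots,m+k$. For each $j>k$, exactly $m-1$ positions of the window lie outside $\{j-k,\dots,j\}$. Choose $v_j\neq0$ such that $g_j=U_Iv_j$ vanishes at those positions. The $j$th entry of $g_j$ is nonzero, because otherwise $m$ rows of $U$ would annihilate $v_j$. The $m$ vectors $g_j$ have distinct last nonzero positions, so they form a basis of the column space of $U_I$.

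Draw the first $k$ coordinates of each window as independent standard Gaussians. Generate the others in order by solving

$$g_j^\top z_I=n^{-1/2}\eta_j,$$

with independent standard Gaussian $\eta_j$. Finally, translate $z$ by $Ut_0$.

This defines a member of $\mathcal G$ with bounded second moments and $\mathbb E\|t-t_0\|^2=O(1/n)$. Each window contributes $-\frac m2\log n+O(1)$ to its entropy. Both families therefore have exponent $mp/(m+k)$ for every loss satisfying Assumption 2.1. Lemmas A.5 and A.6 give the trace statements. □
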